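# Gradient Descent with Data-Dependent Step Sizes: Sharp Dimension-Free Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard dimension-free guarantees for gradient descent in smooth stochastic convex optimization assume that the step sizes are fixed before the data are seen. In practice they are clipped, normalized or tuned on the training set, and this can destroy the stability on which the guarantees rest. We determine the worst-case excess risk of gradient descent when the step sizes are arbitrary functions of the sample, subject only to staying a fixed fraction below $2/L$, where $L$ is the smoothness constant. At any fixed positive noise level, all such rules attain the optimal rate $n^{-1/2}$ simultaneously, with high probability and with no logarithmic factor in $n$. At low noise, data dependence has a price, which we identify up to logarithmic factors. Under interpolation the worst-case rate is $n^{-4/5}$, whereas a constant step size attains $n^{-1}$. The lower bound uses only the step sizes $1/L$ and $1/(2L)$, and early stopping does not avoid it. The upper bound rests on a geometric fact: the set of all points that gradient descent can reach has metric entropy $\tilde O(1/\epsilon)$ in every dimension.

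## 1 Introduction

A basic task of learning theory is to explain why an optimizer run on a finite sample returns a model that works on new data. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and an unknown distribution $\mu$ on $\mathcal Z$, the goal is to solve
$$\min_{w\in\mathbb R^d}\big\{\mathcal R(w):=\mathbb E_{z\sim\mu}[\ell(w,z)]\big\}.$$
The learner observes $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, forms $\widehat{\mathcal R}_S(w):=\frac1n\sum_i\ell(w,z_i)$, and runs gradient descent (GD):
$$w_0=0,\qquad w_{k+1}=w_k-\eta_k\nabla\widehat{\mathcal R}_S(w_k).\tag{1}$$
Performance is measured by the *excess risk* $\mathcal E(w):=\mathcal R(w)-\min\mathcal R$.

Even for smooth convex losses, a small empirical risk does not imply a small excess risk in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016). Dimension-free bounds for (1) therefore rely on algorithmic stability (Bousquet and Elisseeff, 2002). For convex, $L$-smooth, $G$-Lipschitz losses, a minimizer of norm at most $R$, and predetermined steps $\eta_k\le1/L$ with sum $\tau$, they read
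$$\mathbb E[\mathcal E(w_T)]\lesssim\frac{R^2}{\tau}+\frac{G^2\tau}{n}\tag{2}$$
(Hardt et al., 2016; Chen et al., 2018). Later work gave high-probability versions (Feldman and Vondrák, 2019; Nguyen-Cung and Nguyen, 2026). Other work removed the Lipschitz assumption and obtained the rate $1/n$ under interpolation (Lei and Ying, 2020; Schliserman and Koren, 2022; Nikolakakis et al., 2023).

These stability analyses compare two runs that use *the same step sizes* on neighboring samples. This excludes many common methods.

**Example 1.1.** With $g_k=\nabla\widehat{\mathcal R}_S(w_k)$, gradient clipping uses $\eta_k=L^{-1}\min\{1,c/\|g_k\|\}$, and AdaGrad-Norm uses $\eta_k=(L^2+c\sum_{j\le k}\|g_j\|^2)^{-1/2}$.

**Example 1.2.** The step size is reduced when the training loss reaches a plateau, or is selected by a capped line search.

**Example 1.3.** The whole schedule is optimized on the training set.

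A rule that branches on the data can send neighboring samples to outputs that are a constant distance apart. Stability has been studied for particular adaptive optimizers (Nguyen et al., 2022), and it can deteriorate exponentially under other modifications of GD (Attia and Koren, 2021). To our knowledge, it was not known whether (2) survives when the step sizes depend on the data in an arbitrary way. To treat all rules at once, we study the *reachable set* $\mathcal W_S(\tau)$, which consists of the endpoints of (1) over all schedules with $0\le\eta_k\le(2-\kappa)/L$ and $\sum_k\eta_k=\tau$. Here $\kappa\in(0,1]$ is fixed.

Foster et al. (2019) developed generalization bounds for stable data-dependent hypothesis sets. Dupuis et al. (2023) and Tuci et al. (2025) decouple such a set from a block of $J$ observations. In particular, Tuci et al. (2025, Lemma 3.4) bound the expected worst-case generalization error by a Rademacher complexity on $J$ points plus $J$ times a stability parameter, up to constants. We also use block decoupling. Applied directly, however, that inequality is too weak here. Even granting a complexity of order $J^{-1/2}$, stability of order $\tau/n$ gives $1/\tau+(\tau/n)^{1/3}$, which is at best of order $n^{-1/4}$.

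**Contributions.** Let $\sigma$ bound the gradients of the individual losses at a minimizer, and take $L=R=1$.

- We show that the reachable set has metric entropy $\tilde O(1/\epsilon)$, regardless of the dimension and the number of steps. The exponent is optimal.
- We prove that for $1\le\tau\le\min\{n,\sqrt n/\sigma\}$, up to logarithmic factors,
$$\sup_{w\in\mathcal W_S(\tau)}\mathcal E(w)\lesssim\frac1\tau+\Big(\frac{\sigma\tau+\sqrt\tau}{n}\Big)^{4/3}.$$
- We deduce that a high-probability form of (2) holds for all data-dependent schedules up to $\tau=\tilde\Theta(n^{2/3})$. At a fixed positive noise level, this includes the optimal horizon $\tau\asymp\sqrt n$.
- We prove a matching lower bound. At the best horizon, the worst-case rate is
$$\tilde\Theta\big(\sigma/\sqrt n+(\sigma/n)^{4/7}+n^{-4/5}\big).$$

All proofs are in the appendices.

## 2 Technical Background

Throughout, $n\ge2$, the loss is jointly measurable, and $\ell(0,\cdot)$ is integrable.

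**Assumption 2.1.** For every $z$, the function $\ell(\cdot,z)$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.2.** The risk has a minimizer $w^*$ with $\|w^*\|\le R$, where $R>0$, and $\|\nabla\ell(w^*,z)\|\le\sigma$ for all $z$.

The loss need not be bounded or Lipschitz. If it is $G$-Lipschitz, one may take $\sigma=G$. The case $\sigma=0$ is called *interpolation*.

**Definition 2.3.** A schedule $(\eta_0,\dots,\eta_{T-1})$ of any finite length is *admissible* if $0\le\eta_k\le(2-\kappa)/L$ for all $k$. The *time* of iterate $k$ is $t_k=\sum_{j<k}\eta_j$, and the *total time* is $t_T$.

For $B\subset\{1,\dots,n\}$, let $S\setminus B$ be the sample with the observations indexed by $B$ removed. Let $\mu_S$ and $\mu_B$ be the empirical measures of $S$ and of the removed observations. We write $c,C$ for positive absolute constants and $C_\kappa$ for constants that depend only on $\kappa$.

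## 3 Main Theoretical Results

In Sections 3.1 and 3.2 we take $L=1$. This is no restriction, since we can divide the loss by $L$ and multiply the steps by $L$.

### 3.1 Covering the reachable set

A schedule can contain arbitrarily many free parameters. Our first result shows that few of them have a visible effect on the output.

**Theorem 3.1.** *Let $\epsilon\in(0,1]$ and $\tau\ge1$. To every convex $1$-smooth $h:\mathbb R^d\to\mathbb R$ one can associate a list $\mathcal C_{\epsilon,\tau}(h)$ of $N=N(\epsilon,\tau,\kappa)$ points, with*
$$\log N\le C_\kappa\big(\epsilon^{-1}\log^2(e/\epsilon)+\log\tau\big),$$
*that has the following property. If $w_T$ is the endpoint of GD on $h$ under an admissible schedule of total time at most $\tau$, then for every $u\in\mathbb R^d$,*
$$\operatorname{dist}\big(w_T,\mathcal C_{\epsilon,\tau}(h)\big)\le\epsilon\big(\|u\|+(1+\tau)\|\nabla h(u)\|\big).$$
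*Each point of the list is obtained from $0$ by gradient steps and gradient flow segments whose durations do not depend on $h$.*

The proof replaces every step that is short compared with the elapsed time by a segment of gradient flow. Only $\tilde O(1/\epsilon)$ steps remain. The error estimate adapts an energy argument of Nochetto et al. (2000) for implicit schemes. Remark B.3 shows that the power $\epsilon^{-1}$ cannot be improved.

### 3.2 Stability under block deletion

The output of a step-size rule may be unstable, but the reachable set is stable, because any schedule can be replayed on a smaller sample. If the deleted block is random, the contributions of its $J$ points partly cancel, and the displacement grows like $\sqrt J$.

**Lemma 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Fix $S$, $\tau\ge1$, $\epsilon\in(0,1]$ and $\rho\ge R+(1+\tau)\|\nabla\widehat{\mathcal R}_S(w^*)\|$. Put $\beta=(\sigma\tau+\rho\sqrt\tau)/n$ and $K=28/\sqrt\kappa$. Let $B$ be a uniformly random subset of size $J$, where $1\le J\le n/2$. Then every $w\in\bigcup_{t\le\tau}\mathcal W_S(t)$ satisfies*
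$$\mathbb E_B\operatorname{dist}\big(w,\mathcal C_{\epsilon,\tau}(\widehat{\mathcal R}_{S\setminus B})\big)\le\epsilon\rho+K\beta\sqrt J.$$

The next lemma turns this property into a comparison of tail probabilities. It combines block decoupling (Dupuis et al., 2023; Tuci et al., 2025) with the constant-probability step of the ghost sample argument (Vapnik and Chervonenkis, 1971).

**Lemma 3.3.** *Let $\phi(w,z)$ be measurable and $1$-Lipschitz in $w$. Let $\mathcal C$ measurably map samples of size $n-J$ to lists of $N$ points, and let $B$ be as above. Fix $\theta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $w\in\mathbb R^d$ such that $\mathbb E_B\operatorname{dist}(w,\mathcal C(S\setminus B))\le\theta/4$ satisfies*
$$\mu\big(\phi(w,\cdot)>3\theta\big)\le4\,\mu_S\big(\phi(w,\cdot)>\theta\big)+\frac{8\log(8N/\delta)}{J}.$$

### 3.3 A risk bound for all step-size rules

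We apply Lemma 3.3 to the square root of the Bregman divergence of the loss, with a different block size at each level $\theta$. This gives our main upper bound.

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 2.2 hold. For $\delta\in(0,1)$, put*
$$\Lambda=\log\frac{en}{\delta},\qquad\rho_\tau=R+6\sigma\tau\sqrt{\frac{\log(2/\delta)}n},\qquad\beta_\tau=\frac{\sigma\tau+\rho_\tau\sqrt{L\tau}}n.$$
*With probability at least $1-\delta$, simultaneously for all $\tau\in[1/L,n/L]$,*
$$\sup_{w\in\mathcal W_S(\tau)}\mathcal E(w)\le C_\kappa\Big(\frac{\rho_\tau^2}{\tau}+L\rho_\tau^{2/3}(\Lambda\beta_\tau)^{4/3}\Big).\tag{3}$$

The first term has the form (2). The second is the price of data dependence. The step sizes and the stopping time may be chosen with full knowledge of both $S$ and $\mu$.

### 3.4 A matching lower bound

The second term in (3) is necessary, even if only two step sizes are allowed.

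**Theorem 3.5.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let $L\tau$ be an integer in $[n^{3/5},n]$, and suppose that $\sigma\tau\le R\sqrt n$. There exist a finite-dimensional problem satisfying Assumptions 2.1 and 2.2, and a deterministic rule $S\mapsto(\eta_k)_{k\ge0}$ with $\eta_k\in\{1/(2L),1/L\}$, such that with probability at least $1-1/n$,*
$$\mathcal E(w_k)\ge\frac{cR^2}{\tau}\quad\text{whenever }t_k\le\tau,$$
$$\mathcal E(w_k)\ge\frac{cLR^{2/3}}{\log^{2/3}n}\Big(\frac{\sigma\tau+R\sqrt{L\tau}}n\Big)^{4/3}\quad\text{whenever }t_k\ge\tau.$$
*One iterate has $t_k=\tau$. If $\sigma=0$, all the losses are nonnegative and vanish at $w^*$.*

For fixed $\delta$ and $\kappa$, the bound (3) is therefore tight up to logarithmic factors throughout $1/L\le\tau\le\min\{n/L,R\sqrt n/\sigma\}$. Indeed, when $L\tau<n^{3/5}$ the first term dominates, and it is attained by a one-dimensional quadratic.

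In the construction, the step sizes write a hash of the sample into the iterate. The hash distinguishes $S$ from nearby samples, and the accumulated gradients distinguish it from distant ones. A convex penalty then moves the iterate along a coordinate specific to $S$, which only unseen examples penalize. Such unpenalized coordinates go back to Shalev-Shwartz et al. (2009) and Feldman (2016). Encoding the sample in the iterate was used for nonsmooth losses by Schliserman et al. (2025).

## 4 Applications

The upper bounds below hold under Assumptions 2.1 and 2.2. They apply to Examples 1.1–1.3, and to any other rule with admissible steps, at the moment when the steps sum to $\tau$. The last step may be shortened for this purpose.

### 4.1 Optimal rates and the price of adaptivity

**Corollary 4.1 (Recovering the classical bound).** *On the event of Theorem 3.4, for all $\tau$ with $1\le L\tau\le n^{2/3}\Lambda^{-4/3}$,*
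$$\sup_{w\in\mathcal W_S(\tau)}\mathcal E(w)\le C_\kappa\Big(\frac{R^2}\tau+\frac{\sigma^2\tau\log(2/\delta)}n\Big).$$

**Corollary 4.2 (The best horizon).** *Put $\bar\sigma=\sigma/(LR)$ and*
$$r_n=\bar\sigma\sqrt{\frac{\log(2/\delta)}n}+\Big(\frac{\Lambda\bar\sigma}n\Big)^{4/7}+\Big(\frac\Lambda n\Big)^{4/5}.$$

1. *If $r_n\le1$ and $\tau=1/(Lr_n)$, then with probability at least $1-\delta$, every $w\in\mathcal W_S(\tau)$ satisfies $\mathcal E(w)\le C_\kappa LR^2r_n$.*
2. *If $\bar\sigma\le n^{-1/6}$ and $n$ is large enough, there are a problem and a rule with steps in $\{1/(2L),1/L\}$ such that, with probability at least $1-1/n$,*
$$\inf_{k\ge0}\mathcal E(w_k)\ge\frac{cLR^2}{\log^{2/3}n}\big((\bar\sigma/n)^{4/7}+n^{-4/5}\big).$$

For $\bar\sigma\le\sqrt n$, no estimator has worst-case excess risk of smaller order than $\sigma R/\sqrt n$ (Nemirovski and Yudin, 1983). Up to logarithmic factors, the worst-case rate is thus determined at every such noise level.

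| Noise level | Worst-case excess risk divided by $LR^2$ |
|---|---|
| $n^{-1/6}\le\bar\sigma\le\sqrt n$ | $\bar\sigma/\sqrt n$ |
| $n^{-2/5}\le\bar\sigma\le n^{-1/6}$ | $(\bar\sigma/n)^{4/7}$ |
| $\bar\sigma\le n^{-2/5}$ | $n^{-4/5}$ |

When $\bar\sigma\ge\Lambda^{4/3}n^{-1/6}$, the upper bound is $C_\kappa\sigma R\sqrt{\log(2/\delta)/n}$, so data dependence costs at most a constant factor. Under interpolation, GD with a constant step size attains $O(LR^2/n)$ in expectation (Nikolakakis et al., 2023). There, data dependence can cost a factor of $n^{1/5}$, up to logarithms.

### 4.2 Noisy gradients

Since (3) is uniform over schedules, it also covers step sizes that react to past mini-batch noise.

**Corollary 4.3.** *Fix $S$ in the event of Theorem 3.4 and $\tau\in[1/L,n/L]$, and let $M_\tau$ be the right-hand side of (3). Starting from $0$, let*
$$\tilde w_{k+1}=\tilde w_k-\eta_k\big(\nabla\widehat{\mathcal R}_S(\tilde w_k)+\varepsilon_k\big),\qquad k<T.$$
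*Suppose that the schedule is admissible, has total time $\tau$, and that $\eta_k$ is determined by $S$ and the past. Suppose also that, given the past, $\varepsilon_k$ has mean zero and second moment at most $V^2$. Then*
$$\mathbb E[\mathcal E(\tilde w_T)\mid S]\le2M_\tau+LV^2\,\mathbb E\Big[\sum_{k<T}\eta_k^2\,\Big|\,S\Big].$$

## 5 Concluding Remarks

We determined, up to logarithmic factors, how much a step-size rule below the threshold $2/L$ can harm the excess risk of gradient descent on smooth convex losses. At a fixed positive noise level it cannot change the rate. Under interpolation it can slow the rate from $n^{-1}$ to $n^{-4/5}$, and no further.

**Limitations & future work.** Our upper bound concerns unconstrained problems and scalar steps. It does not cover steps above $2/L$, momentum, or coordinatewise preconditioning. Corollary 4.3 gives the optimal rate only when the batches are large or the steps are small. The rule in Theorem 3.5 is adversarial and the dimension of its instance is very large, so particular rules may do better at low noise. Finally, the second term of (3) and its lower bound differ by a factor of $\log^2n$.

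# Appendices

Appendix A collects standard facts, and Appendix B contains the proofs. We take $L=1$ throughout.

## A Additional Technical Background

### A.1 Smooth convex functions

Let $h$ be convex and $1$-smooth, and write
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$
Let $E_\eta(x)=x-\eta\nabla h(x)$, and let $\Phi_t$ be the time-$t$ map of the flow $\dot x=-\nabla h(x)$. We use the following facts (Brezis, 1973; Nesterov, 2004).

- **(F1)** $\|\nabla h(x)-\nabla h(y)\|^2\le\langle\nabla h(x)-\nabla h(y),x-y\rangle$.
- **(F2)** For $\eta\in[0,2]$ and $t\ge0$, the maps $E_\eta$ and $\Phi_t$ are nonexpansive and do not increase $\|\nabla h\|$.
- **(F3)** $\|\nabla h(x)-\nabla h(y)\|^2\le2D_h(x,y)\le\|x-y\|^2$.

Define $\phi(w,z)=\sqrt{2D_{\ell(\cdot,z)}(w,w^*)}$. As in the self-bounding argument of Srebro et al. (2010), smoothness and (F3) give
$$\tfrac12\phi(w',z)^2\le\tfrac12\phi(w,z)^2+\phi(w,z)\|w'-w\|+\tfrac12\|w'-w\|^2.$$
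Hence $\phi$ is $1$-Lipschitz in $w$. By (F3) and $\nabla\mathcal R(w^*)=0$,
$$\phi(w,z)\le\|w-w^*\|,\qquad\|\nabla\ell(w,z)\|\le\sigma+\phi(w,z),\qquad\mathcal E(w)=\tfrac12\mathbb E_\mu\,\phi(w,z)^2.\tag{4}$$

### A.2 Probabilistic facts

- **(P1)** If $X$ is binomial with parameters $(J,p)$, then $\mathbb P(X<Jp/2)\le e^{-Jp/8}$.
- **(P2)** With probability at least $1-\delta/2$, we have $\|\nabla\widehat{\mathcal R}_S(w^*)\|\le3\sigma\sqrt{\log(2/\delta)/n}$. This follows from McDiarmid's inequality, since the norm has mean at most $\sigma/\sqrt n$ and differences at most $2\sigma/n$.
- **(P3)** Let $x_1,\dots,x_n$ be vectors with mean $\bar x$. Let $B$ be a uniform subset of size $J\le n/2$, and let $\bar x_{-B}$ be the mean outside $B$. Then
$$\mathbb E_B\|\bar x_{-B}-\bar x\|\le\frac{2\sqrt J}n\Big(\frac1n\sum_i\|x_i\|^2\Big)^{1/2}.$$
Indeed, $\bar x_{-B}-\bar x=-\frac1{n-J}\sum_{i\in B}(x_i-\bar x)$, and the sum has second moment $\frac{J(n-J)}{n-1}\cdot\frac1n\sum_i\|x_i-\bar x\|^2$.

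## B Omitted Proofs

### B.1 An energy estimate

**Lemma B.1.** *Run GD from $0$ on a convex $1$-smooth $h$ with an admissible schedule. Put $g_k=\nabla h(w_k)$ and $s_k=1+t_k$. Let $u\in\mathbb R^d$ and $\rho\ge\|u\|+s_T\|\nabla h(u)\|$. Then $\|g_0\|\le\rho$, and for every $k\le T$,*
$$\|w_k-u\|\le\rho,\qquad D_h(w_k,u)\le\frac{6\rho^2}{\kappa s_k}.\tag{5}$$
*Moreover,*
$$\sum_{k<T}s_k^2\big(\|g_k\|^2-\|g_{k+1}\|^2\big)\le\frac{25\rho^2}{\kappa^2}.\tag{6}$$

*Proof.* Put $\nu=\|\nabla h(u)\|$. Smoothness gives $\|g_0\|\le\|u\|+\nu\le\rho$. By (F2), $\|w_{k+1}-u\|\le\|w_k-u\|+\eta_k\nu$, which proves the first part of (5).

Let $a_k=h(w_k)-h(u)+\rho\nu$. Then $a_k\ge D_h(w_k,u)\ge0$, and
$$a_0\le\nu\|u\|+\tfrac12\|u\|^2+\rho\nu\le\tfrac32\rho^2.$$
Smoothness gives $a_k-a_{k+1}\ge\frac\kappa2\eta_k\|g_k\|^2$. Since $\eta_k\le2$, it follows that $\sum_k\eta_k^2\|g_k\|^2\le6\rho^2/\kappa$. By convexity,
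$$2\eta_k\big(h(w_k)-h(u)\big)\le\|w_k-u\|^2-\|w_{k+1}-u\|^2+\eta_k^2\|g_k\|^2.$$
Summing and using $t_T\nu\le\rho$, we get $\sum_{k<T}\eta_ka_k\le9\rho^2/(2\kappa)$.

Next, sum the identity $s_{j+1}a_{j+1}-s_ja_j=\eta_ja_j-s_{j+1}(a_j-a_{j+1})$ over $j<k$. This gives
$$s_ka_k+\frac\kappa2\sum_{j<k}s_{j+1}\eta_j\|g_j\|^2\le\frac{6\rho^2}\kappa,$$
which proves the second part of (5). By summation by parts and $\|g_{k+1}\|\le\|g_k\|$, the left-hand side of (6) is at most
$$\|g_0\|^2+\sum_{k<T}(s_{k+1}^2-s_k^2)\|g_{k+1}\|^2\le\rho^2+2\sum_{k<T}s_{k+1}\eta_k\|g_k\|^2\le\frac{25\rho^2}{\kappa^2}.\qquad\square$$

### B.2 Proof of Theorem 3.1

Put $\rho=\|u\|+(1+\tau)\|\nabla h(u)\|$ and $\gamma=\kappa^{3/2}\epsilon/9$. Call step $k$ *long* if $\eta_k>\gamma s_k$, and *short* otherwise. Define $v_0=0$ and
$$v_{k+1}=\begin{cases}E_{\eta_k}(v_k)&\text{if step $k$ is long},\\ \Phi_{\eta_k}(v_k)&\text{if step $k$ is short}.\end{cases}$$

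**Replacing the short steps.** A long step does not increase $\|w_k-v_k\|$, by (F2). For a short step, put $x(r)=w_k-rg_k$ and $v(r)=\Phi_r(v_k)$ for $0\le r\le\eta_k$. Convexity gives
$$\langle\nabla h(v),x-v\rangle\le h(x)-h(v),\qquad\langle g_k,v-x\rangle\le h(v)-h(w_k)-\langle g_k,x-w_k\rangle.$$
Add these inequalities and put $c_k=\langle g_k-g_{k+1},g_k\rangle$. We obtain
$$\frac12\frac{d}{dr}\|x-v\|^2\le D_h(x,w_k)\le D_h(w_{k+1},w_k)\le\eta_kc_k.$$
The second inequality holds because $r\mapsto D_h(x(r),w_k)$ is convex, nonnegative and zero at $0$. The third holds because $D_h(w_{k+1},w_k)+D_h(w_k,w_{k+1})=\eta_kc_k$.

By (F1), $\|g_k-g_{k+1}\|^2\le\eta_kc_k$. Therefore
$$\|g_k\|^2-\|g_{k+1}\|^2=2c_k-\|g_k-g_{k+1}\|^2\ge\kappa c_k\ge0.$$
A short step thus increases $\|w_k-v_k\|^2$ by at most
$$2\eta_k^2c_k\le\frac{2\gamma^2}{\kappa}s_k^2\big(\|g_k\|^2-\|g_{k+1}\|^2\big).$$
By (6), $\|w_T-v_T\|\le\sqrt{50}\,\gamma\kappa^{-3/2}\rho\le8\epsilon\rho/9$.

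**Counting the long steps.** A long step has $s_k<2/\gamma$ and $s_{k+1}>(1+\gamma)s_k$. Hence there are at most $M=\lceil1+2\gamma^{-1}\log(2/\gamma)\rceil$ long steps. After merging consecutive flow segments and inserting identity maps at the start,
$$v_T=\Phi_{b_M}\circ E_{a_M}\circ\cdots\circ\Phi_{b_1}\circ E_{a_1}\circ\Phi_{b_0}(0),$$
where $a_j\in[0,2]$, $b_j\in[0,2/\gamma]$ for $j<M$, and $b_M\in[0,\tau]$.

**Rounding.** By (F2), the gradient norm along any such composition is at most $\|g_0\|\le\rho$, and all its factors are nonexpansive. Changing one parameter by $\Delta$ therefore moves the output by at most $\rho|\Delta|$. Round all $2M+1$ parameters down to multiples of $\gamma/(2M+1)$. The output moves by at most $\gamma\rho\le\epsilon\rho/9$.

Let $\mathcal C_{\epsilon,\tau}(h)$ list the outputs of all rounded compositions. Its length is at most
$$\big(1+2(2M+1)/\gamma^2\big)^{2M}\big(1+(2M+1)\tau/\gamma\big),$$
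and the logarithm of this number has the stated order. $\square$

### B.3 Proof of Lemma 3.2

Fix a schedule whose iterates on $S$ end at $w_T=w$. Let $w_k'$ be the iterates of the same schedule on $S\setminus B$. By (F2),
$$\|w_T-w_T'\|\le\sum_{k<T}\eta_k\big\|\nabla\widehat{\mathcal R}_{S\setminus B}(w_k)-\nabla\widehat{\mathcal R}_S(w_k)\big\|.$$
Neither $w_k$ nor $\eta_k$ depends on $B$. Lemma B.1 with $u=w^*$ gives
$$\mathbb E_{\mu_S}\phi(w_k,z)^2=2D_{\widehat{\mathcal R}_S}(w_k,w^*)\le\frac{12\rho^2}{\kappa s_k}.\tag{7}$$
Since $s_{k+1}\le3s_k$, we have
$$\sum_k\eta_ks_k^{-1/2}\le\sqrt3\int_1^{1+\tau}s^{-1/2}\,ds\le2\sqrt{3\tau}.$$
Combining this with (P3), (4) and (7) yields
$$\mathbb E_B\|w_T-w_T'\|\le\frac{2\sqrt J}n\Big(\sigma\tau+12\rho\sqrt{\tau/\kappa}\Big)\le\frac{24}{\sqrt\kappa}\beta\sqrt J.$$
By Theorem 3.1, the point $w_T'$ is within $\epsilon\rho_B$ of $\mathcal C_{\epsilon,\tau}(\widehat{\mathcal R}_{S\setminus B})$, where $\rho_B=R+(1+\tau)\|\nabla\widehat{\mathcal R}_{S\setminus B}(w^*)\|$. By (P3) again, $\mathbb E_B\rho_B\le\rho+4\beta\sqrt J$. The triangle inequality completes the proof. $\square$

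### B.4 Proof of Lemma 3.3

Let $\mathcal G$ be the event, depending on $(S,B)$, that every $v\in\mathcal C(S\setminus B)$ satisfies
$$\mu\big(\phi(v,\cdot)>2\theta\big)\le2\mu_B\big(\phi(v,\cdot)>2\theta\big)+\Delta,\qquad\Delta=\frac{8\log(8N/\delta)}J.$$
Given $B$ and $S\setminus B$, the list is fixed and the removed observations are i.i.d. with law $\mu$. For each $v$, the inequality is automatic if its left-hand side is at most $\Delta$. Otherwise it fails with probability at most $\delta/(8N)$, by (P1). Thus $\mathbb P(\mathcal G^c)\le\delta/8$. By Markov's inequality, $\mathbb P_B(\mathcal G^c)\le1/8$ with probability at least $1-\delta$ over $S$.

Fix such a sample, and any $w$ that satisfies the distance condition. Markov's inequality gives
$$\mathbb P_B\big(\operatorname{dist}(w,\mathcal C(S\setminus B))>\theta\big)\le\tfrac14,$$
$$\mathbb P_B\big(\mu_B(\phi(w,\cdot)>\theta)>2\mu_S(\phi(w,\cdot)>\theta)\big)\le\tfrac12.$$
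Since $\frac18+\frac14+\frac12<1$, some $B$ avoids all three bad events. For this $B$, choose $v$ in the list with $\|v-w\|\le\theta$. The Lipschitz property gives
$$\begin{aligned}\mu(\phi(w,\cdot)>3\theta)&\le\mu(\phi(v,\cdot)>2\theta)\le2\mu_B(\phi(v,\cdot)>2\theta)+\Delta\\&\le2\mu_B(\phi(w,\cdot)>\theta)+\Delta\le4\mu_S(\phi(w,\cdot)>\theta)+\Delta.\qquad\square\end{aligned}$$

### B.5 Proof of Theorem 3.4

Doubling $\tau$ changes the right-hand side of (3) by at most a constant factor. It therefore suffices to consider powers of two $\tau\in[1,2n]$ and schedules with total time in $[\tau/2,\tau]$. Write $\rho=\rho_\tau$ and $\beta=\beta_\tau$, and let $\phi$ be as in Appendix A.1.

On the event (P2), we have $\rho\ge R+(1+\tau)\|\nabla\widehat{\mathcal R}_S(w^*)\|$ for all these $\tau$. By (4), (5) and (7), every endpoint $w$ under consideration satisfies
$$\phi(w,\cdot)\le\rho,\qquad\mathbb E_{\mu_S}\phi(w,z)^2\le\frac{24\rho^2}{\kappa\tau}.\tag{8}$$

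**Choice of levels and blocks.** Put $\theta_*=8K(\rho\Lambda^2\beta^2)^{1/3}$. If $\theta_*\ge\rho$, then $\mathcal E(w)\le\theta_*^2$ and (3) holds. Otherwise $\beta<\rho$, so $\theta_*\ge8K\beta$.

Let $\theta_j=2^{-j}\rho$, and let $j_*$ be the last index with $\theta_j\ge\theta_*$. Since $\beta\ge\rho/n$, we have $j_*\le\log_2n$. For $0\le j\le j_*$, set
$$\epsilon_j=2^{-j-3},\qquad J_j=\Big\lfloor\min\Big\{\frac n2,\frac{\theta_j^2}{(8K\beta)^2}\Big\}\Big\rfloor\ge1.$$
All these quantities are deterministic. For blocks of size $J_j$, Lemma 3.2 gives
$$\mathbb E_B\operatorname{dist}\big(w,\mathcal C_{\epsilon_j,\tau}(\widehat{\mathcal R}_{S\setminus B})\big)\le\theta_j/4.$$
The lists are measurable functions of the sample, because flow maps are pointwise limits of compositions of gradient steps.

Apply Lemma 3.3 to every pair $(\tau,j)$, with confidence parameter $\delta/(2(2+\log_2n)^2)$. Together with (P2), this gives an event of probability at least $1-\delta$ on which, for all $\tau$, $j$ and $w$ as above,
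$$\mu(\phi(w,\cdot)>3\theta_j)\le4\mu_S(\phi(w,\cdot)>\theta_j)+C_\kappa H_j\Big(\frac{\beta^2}{\theta_j^2}+\frac1n\Big),\tag{9}$$
where $H_j=2^j(j+1)^2+\Lambda$.

**Summing over levels.** Every $x\in[0,\rho]$ satisfies
$$x^2\le36\theta_*^2+36\sum_{j\le j_*}\theta_j^2\mathbf 1\{x>3\theta_j\},\qquad\sum_j\theta_j^2\mathbf 1\{x>\theta_j\}\le\tfrac43x^2.$$
For the first inequality, either $x\le3\theta_{j_*}<6\theta_*$, or $3\theta_j<x\le6\theta_j$ for some $j\le j_*$. The second is a geometric series. We also have
$$\beta^2\sum_{j\le j_*}H_j\le C\beta^2\Lambda^2\frac\rho{\theta_*}\le C\theta_*^2,\qquad\sum_j\theta_j^2H_j\le C\rho^2\Lambda.$$
Combine these estimates with (4), (8), (9) and the bound $\mathcal E(w)\le\rho^2$. This gives
$$\mathcal E(w)\le C_\kappa\Big(\frac{\rho^2}\tau+\theta_*^2+\rho^2\min\{1,\Lambda/n\}\Big).$$
The last term is absorbed by the other two. Indeed, $\beta\ge\rho\sqrt\tau/n$ implies
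$$\rho^2\min\{1,\Lambda/n\}\le\rho^2(\Lambda/n)^{4/5}\le\Big(\frac{\rho^2}\tau\Big)^{2/5}(\theta_*^2)^{3/5}\le\frac{\rho^2}\tau+\theta_*^2.$$
This proves (3). $\square$

### B.6 Writing a message with step sizes

For $a,b>0$, let $\psi_{a,b}(r)=\int_0^r\min\{a,b\,t_+\}\,dt$. This function is convex, nonnegative and $b$-smooth, and it vanishes for $r\le0$.

For an even integer $p\ge26$, put $v=p^{-3/2}/8$ and $\vartheta=v\sqrt p/4=1/(32p)$. On $\mathbb R^p$, define
$$h(y)=\sum_{i=1}^p\psi_{v,1/2}\big((4i-2)v-y_i\big)+p\,\psi_{3v,1/4}\Big(4pv-\frac1p\sum_{i=1}^py_i\Big).\tag{10}$$
Then $h$ is convex, nonnegative and $\frac34$-smooth. It vanishes at $y^*=4pv\mathbf 1$, which has norm $1/2$. Define $y^\circ$ by $y_i^\circ=(3p+i)v$, so that $0\le y^\circ\le y^*$ coordinatewise.

**Lemma B.2.** *Let $\chi\in\{\pm p^{-1/2}\}^p$. Run GD on $h$ from $0$ for $p$ rounds. In round $i$, take one step of size $1$ if $\chi_i>0$, and two steps of size $1/2$ otherwise. Then $0\le y\le y^\circ$ throughout, and at time $p$,*
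$$y=y^\circ-\tfrac v4\mathbf 1+\vartheta\chi.$$

*Proof.* We argue by induction on the steps. While $y\le y^\circ$, the argument of the last term in (10) is at least $(p-1)v/2\ge12v$. That term therefore moves every coordinate at speed $3v$. The first sum adds speed $v$ to coordinate $i$ when $y_i\le(4i-4)v$, and adds nothing when $y_i\ge(4i-2)v$.

Coordinate $i$ thus equals $(4i-4)v$ at the start of round $i$. One unit step takes it to $4iv$. Two half steps take it first to $(4i-2)v$ and then to $(4i-\frac12)v$. Afterwards it moves at speed $3v$. It ends at $y_i^\circ$ in the first case and at $y_i^\circ-v/2$ in the second. In particular, $y\le y^\circ$ is maintained. Since $\vartheta\chi_i=\pm v/4$, this is the claim. $\square$

We also need a code. Consider vectors of the form $(\omega,-\omega)/\sqrt p$ with $\omega\in\{\pm1\}^{p/2}$. By Hoeffding's inequality, at most a fraction $e^{-p/16}$ of them have inner product above $1/2$ with any given one. Greedy selection gives a set $\mathcal X$ of unit vectors such that
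$$|\mathcal X|\ge e^{p/16},\qquad\langle\chi,\mathbf 1\rangle=0,\qquad\langle\chi,\chi'\rangle\le\tfrac12\quad\text{for distinct }\chi,\chi'\in\mathcal X.\tag{11}$$

**Remark B.3.** By Lemma B.2, GD on $h$ can reach $e^{p/16}$ points at mutual distance at least $1/(32p)$. Taking $p\asymp1/\epsilon$ and $u=y^*$ shows that $\log N\ge c/\epsilon$ is necessary in Theorem 3.1, for small $\epsilon$ and $\tau\ge1/\epsilon$.

### B.7 Proof of Theorem 3.5

By rescaling, we may take $L=R=1$.

**Step 1: parameters.** Put $\beta=(\sigma\tau+\sqrt\tau)/n$, so that $n^{-7/10}\le\beta\le2n^{-1/2}$. Define
$$b=\tfrac12\max\{\sigma,\tau^{-1/2}\},\qquad D=\frac{b\tau}{32\sqrt n},\qquad q=\lceil(\beta\log n)^{-2/3}\rceil,\qquad p=2\lceil48q\log n\rceil.$$
Let $\lambda=0$ if $\sigma\ge\tau^{-1/2}$, and $\lambda=\tau^{-1/2}$ otherwise. Take $v,\vartheta,h,y^\circ,y^*,\mathcal X$ from Appendix B.6. For large $n$,
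$$26\le p\le\tau/32,\qquad\vartheta\le D^2/2,\qquad\vartheta^2\le qD^2/n,\qquad\vartheta^2\ge c\beta^{4/3}/\log^{2/3}n.\tag{12}$$
To check this, note that $D\ge\beta\sqrt n/128$ and $p\asymp\beta^{-2/3}\log^{1/3}n=o(n^{3/5})$. This gives the first and last claims. The second follows from $D^2/\vartheta\ge cn\beta^{4/3}\ge cn^{1/15}$. For the third, the choice of $q$ gives
$$\vartheta^2\le(3072\,q\log n)^{-2}\le q\beta^2/3072^2\le qD^2/n.$$

**Step 2: data and hash.** Let $\mu$ be uniform on the set $\mathcal Z$ of the $2n^3$ signed coordinate vectors of $\mathbb R^{n^3}$. Let $\mathcal A$ be the family of sets of $n$ mutually orthogonal elements of $\mathcal Z$. With probability at least $1-1/n$, the sample forms such a set. We work on this event and write $S\in\mathcal A$.

For $A\in\mathcal A$, put $u_A=n^{-1/2}\sum_{z\in A}z$. These are unit vectors, and $\langle u_A,u_S\rangle\le1-|S\setminus A|/n$.

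Each $A$ has at most $(1+2n^4)^q\le n^{6q}\le|\mathcal X|$ sets $A'\in\mathcal A$ with $|A\setminus A'|\le q$, counting itself. By greedy coloring, we can assign $\chi_A\in\mathcal X$ so that $\chi_A\ne\chi_{A'}$ whenever $1\le|A\setminus A'|\le q$. Thus every $A\ne S$ satisfies
$$\langle\chi_A,\chi_S\rangle\le\tfrac12\qquad\text{or}\qquad\langle u_A,u_S\rangle\le1-q/n.\tag{13}$$

The step-size rule uses the schedule of Lemma B.2 for $\chi_S$, followed by unit steps forever. Outside the event $S\in\mathcal A$, it uses only unit steps. In particular, some iterate has time exactly $\tau$.

**Step 3: the loss.** The parameter is
$$w=(\alpha,\zeta,x,y,m)\in\mathbb R\times\mathbb R\times\mathbb R^{n^3}\times\mathbb R^p\times\mathbb R^{\mathcal A}.$$
Let $\mathcal P$ be the polyhedron on which, for all $A\in\mathcal A$,
$$\Gamma_A(w):=D\langle x,u_A\rangle+\vartheta\langle y-y^\circ,\chi_A\rangle-\vartheta m_A-D^2\le0.$$
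Define
$$\ell(w,z)=\frac{(\frac12-\alpha)^2}{4\tau}+\frac{(b-\lambda\zeta-\langle x,z\rangle)^2}8+h(y)+\frac14\sum_{A\not\ni z}m_A^2+\frac18\operatorname{dist}(w,\mathcal P)^2.$$
All five terms are convex and nonnegative. The first four depend on disjoint sets of coordinates, and each is $\frac34$-smooth. The last is $\frac14$-smooth. Hence Assumption 2.1 holds.

Let $w^*=(\frac12,\frac12,0,y^*,0)$. It has norm at most $1$, and it lies in $\mathcal P$ by (12). All terms except possibly the second vanish at $w^*$. If $\lambda>0$, the second vanishes too, because $b=\lambda/2$. If $\lambda=0$, its expectation is $(b^2+\|x\|^2/n^3)/8$, which is minimized at $w^*$, and its gradient there has norm $b/4\le\sigma$. So Assumption 2.2 holds.

Since $w^*$ minimizes the expectation of each term separately and $\mu(z\notin S)\ge1/2$,
$$\mathcal E(w)\ge\frac{(\frac12-\alpha)^2}{4\tau}+\frac{m_S^2}8.\tag{14}$$
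For $t_k\le\tau$, we have $\frac12-\alpha_k=\frac12\prod_{j<k}(1-\frac{\eta_j}{2\tau})\ge\frac14$. This proves the first assertion of the theorem.

The coordinate $m_S$ never decreases along GD. Indeed, the fourth term does not depend on $m_S$ when $z\in S$. The gradient of the fifth is a nonnegative combination of the vectors $\nabla\Gamma_A$, whose $m_S$-coordinates are nonpositive. By (12) and (14), it remains to show that $m_S>\vartheta/4$ at some time at most $\tau$.

**Step 4: up to time $p$.** If $x=\xi u_S$, every training example has the same residual $r=b-\lambda\zeta-\xi/\sqrt n$ in the second term. In a step of size $\eta$, that term increases $\xi$ by $\eta r/(4\sqrt n)$ and $\zeta$ by $\eta\lambda r/4$.

Suppose that $x$ stays a nonnegative multiple of $u_S$ and that no other term increases $\xi$. Both conditions are verified in the inductions below. Then, at all times $t\le\tau$,
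$$0\le\lambda\zeta\le\frac{\lambda^2tb}4\le\frac b4,\qquad0\le\frac\xi{\sqrt n}\le\frac{tb}{4n}\le\frac b4,\qquad\frac b2\le r\le b,\tag{15}$$
as follows by induction on the steps.

We claim that up to time $p$ the iterates stay in $\mathcal P$ and have $m=0$. While this holds, $y$ follows Lemma B.2, so $\|y-y^\circ\|\le1/2$. Also $0\le\xi\le pb/(4\sqrt n)=8Dp/\tau\le D/4$. Hence $\Gamma_A\le D^2/4+\vartheta/2-D^2<0$ for all $A$, and the claim follows by induction.

**Step 5: after time $p$.** Consider points of the form
$$x=\xi u_S,\qquad y=y^\circ+s\mathbf 1+(1-a)\vartheta\chi_S,\qquad m=a\vartheta e_S,\tag{16}$$
where $\xi\ge0$, $s\ge-v/4$, $0\le a\le1/3$, and $e_S$ is the coordinate vector indexed by $S$. The iterate at time $p$ has this form with $a=0$. At any such point, (11) gives
$$\Gamma_S=D\xi+(1-2a)\vartheta^2-D^2.\tag{17}$$

*A point of the form (16) with $\Gamma_S\le0$ belongs to $\mathcal P$.* If $\xi\le D/2$, then $\Gamma_A\le\vartheta^2-D^2/2\le0$ for every $A$. If $\xi>D/2$ and $A\ne S$, then (12) and (13) give
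$$\begin{aligned}\Gamma_S-\Gamma_A&=D\xi\big(1-\langle u_S,u_A\rangle\big)+(1-a)\vartheta^2\big(1-\langle\chi_S,\chi_A\rangle\big)-a\vartheta^2\\&\ge\min\Big\{\frac{qD^2}{2n},\frac{\vartheta^2}3\Big\}-\frac{\vartheta^2}3\ge0.\end{aligned}$$

Now suppose that an iterate at a time in $[p,\tau)$ has the form (16), with $a\le1/4$ and
$$\Gamma_S\le\frac{Db}{\sqrt n}=\frac{32D^2}\tau.\tag{18}$$
Put $\pi=(\Gamma_S)_+/(D^2+2\vartheta^2)$, so that $\pi\le32/\tau\le1/12$. Projection onto the halfspace $\{\Gamma_S\le0\}$ replaces $(\xi,a)$ by $(\xi-\pi D,a+\pi)$. We have $a+\pi\le1/3$. If $\pi>0$, then $\Gamma_S=0$ at the projected point, and (17) shows that $\xi-\pi D>0$.

The projected point therefore has the form (16) and belongs to $\mathcal P$. Since $\mathcal P$ is contained in the halfspace, it is also the projection onto $\mathcal P$. The gradient of the fifth term of the loss is thus $\frac\pi4\nabla\Gamma_S$.

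The fourth term has zero empirical gradient at this iterate. Moreover, $y_i\ge y_i^\circ-v/2\ge(4i-2)v$ for all $i$, so $-\nabla h(y)$ is a nonnegative multiple of $\mathbf 1$. The next unit step therefore does not decrease $s$, and it makes the updates
$$a\leftarrow a+\frac\pi4,\qquad\xi\leftarrow\xi+\frac r{4\sqrt n}-\frac{\pi D}4,\qquad\Gamma_S\leftarrow\Gamma_S-\frac{(\Gamma_S)_+}4+\frac{Dr}{4\sqrt n}.$$
The next iterate again satisfies (15), (16) and (18). For (18), use $r\le b$ and the monotonicity of $t\mapsto t-t_+/4$.

Suppose that $a\le1/4$ at all times in $[p,\tau)$. From the start of the run, each step has increased $\xi+aD$ by $\eta r/(4\sqrt n)$, with $a=0$ before time $p$. At time $\tau$, (15) gives
$$\xi+aD\ge\frac{\tau b}{8\sqrt n}=4D.$$
On the other hand, $a\le1/3$, and (17) and (18) give $\xi\le2D$. This is a contradiction. Hence $m_S=a\vartheta>\vartheta/4$ at some time before $\tau$, which completes the proof. $\square$

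### B.8 Proofs of the corollaries

**Corollary 4.1.** For $\tau\le n$, we have $\beta_\tau\le2\rho_\tau/\sqrt n$. The second term in (3) is then at most $C\rho_\tau^2\Lambda^{4/3}n^{-2/3}$. In the stated range, this is at most $C\rho_\tau^2/\tau$. $\square$

**Corollary 4.2.** Take $L=R=1$, so that $\bar\sigma=\sigma$. For the first part, $\tau=1/r_n$ lies in $[1,n]$ and $\rho_\tau\le7$. The inequalities $r_n\ge(\Lambda\sigma/n)^{4/7}$ and $r_n\ge(\Lambda/n)^{4/5}$ give
$$(\Lambda\sigma\tau/n)^{4/3}\le1/\tau,\qquad(\Lambda\sqrt\tau/n)^{4/3}\le1/\tau.$$
The right-hand side of (3) is therefore at most $C_\kappa/\tau$.

For the second part, put $r=\max\{(\sigma/n)^{4/7},n^{-4/5}\}$ and $\tau=\lfloor1/r\rfloor$. Since $\sigma\le n^{-1/6}$, we have $n^{3/5}\le\tau\le n$ for large $n$, and $\sigma\tau\le\sigma^{3/7}n^{4/7}\le\sqrt n$. Whichever term attains the maximum, $(\sigma\tau+\sqrt\tau)/n\ge r^{3/4}/2$. Both lower bounds in Theorem 3.5 are then at least $cr/\log^{2/3}n$. $\square$

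**Corollary 4.3.** Let $w_k$ follow (1) with the realized step sizes, so that $w_T\in\mathcal W_S(\tau)$. By (F2) and the assumptions on $\eta_k$ and $\varepsilon_k$,
$$\mathbb E\big[\|\tilde w_{k+1}-w_{k+1}\|^2\mid S\big]\le\mathbb E\big[\|\tilde w_k-w_k\|^2\mid S\big]+V^2\,\mathbb E[\eta_k^2\mid S].$$
Since $\phi$ is $1$-Lipschitz, (4) gives $\mathcal E(\tilde w_T)\le2\mathcal E(w_T)+\|\tilde w_T-w_T\|^2$. Sum the recursion and apply Theorem 3.4. $\square$
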